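# Collocation on Random Tori: Subpolynomially Many Forward Solves for Analytic Inverse Problems with Typical Data of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the forward solves needed for Bayesian inference as the level $\sigma$ of Gaussian noise tends to zero. The number $m$ of observations is fixed, the number of parameters is arbitrary, and errors are averaged over data generated by the model. For standard classes of holomorphic forward models with Gaussian or uniform priors, we place collocation nodes on random $m$-dimensional tori before the data are seen. This gives posterior samples and expectations of bounded functions, to any fixed accuracy, from
$$\exp\big((\log 1/\sigma)^{1-3^{-m}+o(1)}\big)=\sigma^{-o(1)}$$
solves. The bound is uniform over the class and in the dimension. It requires no identifiability, nondegeneracy or warm start. We prove two lower bounds on the Gaussian holomorphic class with algebraically decaying weights. Approximating the posterior density in total variation requires a positive power of $1/\sigma$ solves. Sampling with a sufficiently small fixed error requires $\exp((\log1/\sigma)^{2/3-o(1)})$ solves, even with adaptivity. On this class, with one observation, the exponent $2/3$ is therefore exact and is attained offline.

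**AMS subject classifications:** 65C05, 65D40, 62F15, 60G15

**Key words:** Inverse problems, Bayesian inference, stochastic collocation, polynomial chaos, small noise, query complexity.

## 1 Introduction

In a Bayesian inverse problem, noisy observations of the output of a model turn a prior distribution on its parameters into a posterior [23]. When each output requires the solution of a differential equation, the number of such solves is the natural measure of cost. This number tends to be large when there are many parameters and the measurements are accurate.

Marzouk and Xiu [16], building on [15], moved all solves into an offline stage. They replace the forward model by a generalized polynomial chaos (gPC) expansion computed by collocation. They show that the resulting posterior converges in Kullback–Leibler divergence at least as fast as the expansion converges in mean square. The rate was later doubled [4, 25]. These estimates hold at a fixed noise level $\sigma$, and as $\sigma$ decreases the expansion must become correspondingly more accurate [14]. For holomorphic models with arbitrarily many parameters, the attainable accuracy is an algebraic function of the number of solves [1, 7, 9], so this route costs a power of $1/\sigma$.

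Several alternatives have been analyzed. Importance sampling from the prior also costs a power of $1/\sigma$ [2]. Sparse approximations of the posterior have dimension-independent rates, with constants that deteriorate as $\sigma\to0$ [22]. Surrogates can be adapted to the data [8, 13]. Methods based on the Laplace approximation are robust to small noise when the posterior concentrates at a nondegenerate mode [21]. For particular equations with stability estimates, there are guarantees polynomial in a growing number of observations [20, 24]. We know of no published bound that is subpolynomial in $1/\sigma$ uniformly over a holomorphic class in arbitrary dimension.

This paper proves such a bound, using a collocation method that remains entirely offline. We fix the number $m$ of observations, assume Gaussian noise, and average errors over the prior predictive distribution of the data. The method interpolates the forward model on random $m$-dimensional tori in parameter space. If degree $N$ resolves the model to the noise level, then $\exp(O(N^{1-3^{-m}}\log N))$ nodes give samples and bounded expectations to fixed accuracy (Theorem 4.2). The number of gPC terms plays no role. For the analytic classes of Section 2 one can take $N=(\log1/\sigma)^{1+o(1)}$, and the cost is $\sigma^{-o(1)}$ (Corollary 4.1). It is essential that the exponent be $o(N)$, since a bound $e^{CN}$ would again give at least a power of $1/\sigma$.

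Two lower bounds, for Gaussian priors and holomorphic models with algebraically decaying weights, complete the picture. An approximate posterior density, which is what [16] constructs, cannot be obtained at subpolynomial cost (Proposition 5.1). A sample with small fixed error cannot be obtained at polylogarithmic cost, and for $m=1$ our exponent $2/3$ is optimal among all adaptive methods (Corollary 5.1). For $m\ge2$ the upper and lower exponents do not match.

Some of our tools have close precedents. Random slices are used to sample algebraic manifolds in [5], and our one-dimensional tori are the ellipses of [17]. The study of Gaussian polynomials along random rotations follows Kane [10]. Dimension-free regularity of the laws of polynomial maps is studied in [12]. We need a different kind of estimate, namely a lower bound on the density at a typical point, with subexponential dependence on the degree (Theorem 4.1). Its proof combines hypercontractivity with harmonic measure on complex level sets. The latter step is inspired by Klartag's martingale on a holomorphic fiber [11].

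## 2 Formulation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n_z}$, and let $G:\mathbb R^{n_z}\to\mathbb R^m$ be a measurable forward model. The data are
$$d=G(Z)+\sigma e,\qquad Z\sim\gamma,\quad e\sim N(0,I_m),\tag{2.1}$$
with $Z$ and $e$ independent. Write $\phi_\sigma$ for the density of $\sigma e$. The density of the data and the posterior are
$$p(d)=\int\phi_\sigma(d-G(z))\,\gamma(\mathrm dz),\qquad \pi^d(\mathrm dz)=\frac{\phi_\sigma(d-G(z))}{p(d)}\,\gamma(\mathrm dz).\tag{2.2}$$

Fix $a>0$ and a summable positive sequence $b$, and put $\|z\|_b=\sum_{i\le n_z}b_i|z_i|$. We consider three classes, each containing models of every dimension $n_z$.

* **(E)** The Hermite expansions $G_n$ of total degree $n$ satisfy $\|G-G_n\|_{L^2(\gamma)}\le e^{-an}$ for all $n\ge0$.
* **(H)** $G$ extends holomorphically to $\{\|\operatorname{Im}z\|_b<1\}$ and satisfies $|G(z)|\le\exp\|z\|_b$ there.
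* **(U)** $G(z)=f\big((\operatorname{erf}(z_i/\sqrt2))_i\big)$, where $f$ is holomorphic and $|f|\le1$ on $\{x+w:x\in[-1,1]^{n_z},\ \|w\|_b<1\}$.

A constant factor in these bounds can be absorbed into $\sigma$. Class (E) is the exponential convergence hypothesis of [16, Corollary 4.1] for a Gaussian prior. By the Lax–Milgram lemma, (H) contains, up to such a factor, bounded linear observations of the diffusion equation with coefficient $\exp\sum z_i\psi_i$, where $b_i=\|\psi_i\|_\infty$. Class (U) describes uniform priors, since $\operatorname{erf}(Z_i/\sqrt2)$ is uniform on $[-1,1]$. It contains the $(b,1)$-holomorphic models of [1, 7].

A *sampler* receives $d$ and may use randomness. It evaluates $G$ at no more than $Q$ real points, each of which may depend on $d$ and on earlier answers, and then returns a point. If $\nu^d$ is the law of this point, the *error* of the sampler is
$$\int\|\nu^d-\pi^d\|_{\rm TV}\,p(d)\,\mathrm dd,\qquad \|\nu-\pi\|_{\rm TV}=\sup_S|\nu(S)-\pi(S)|.\tag{2.3}$$
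For a given class, $Q(\sigma,\varepsilon)$ is the least $Q$ such that, in every dimension, some sampler has error at most $\varepsilon$ on the whole class. Arithmetic operations are not counted.

## 3 Algorithm

### 3.1 The polynomial degree

Let $0<\delta\le1/2$. We call an integer $N\ge1$ *admissible* if some real polynomial map $P$ of total degree at most $N$ satisfies
$$\gamma\{|G-P|>\delta\sigma\}\le\delta(2N+1)^{-m}.\tag{3.1}$$
The algorithm uses $N$ but never computes $P$.

**Lemma 3.1.** *Fix $m$, $\delta$, $\eta>0$ and one of the classes (E), (H), (U). For all sufficiently small $\sigma$, the degree $N=\lceil(\log1/\sigma)^{1+\eta}\rceil$ is admissible for every member of the class.*

*Proof.* Put $\epsilon=\delta(2N+1)^{-m}$. For (E), Chebyshev's inequality gives $|G-G_N|\le\epsilon^{-1/2}e^{-aN}$ outside a set of measure $\epsilon$, which suffices.

For (H) and (U), let $q=\log_2(1/\epsilon)$ and $R=4(1+\|b\|_{\ell^1})\sqrt q$, and put
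$$W(z)=\sum_ib_i|z_i|e^{z_i^2/(2R^2)}.$$
The Minkowski and Cauchy–Schwarz inequalities give $\|W\|_{L^q(\gamma)}\le2\|b\|_{\ell^1}\sqrt q\le R/2$. Hence $\gamma\{W\ge R\}\le\epsilon$.

Suppose that $W(z)<R$. Then $s\mapsto G(sz)$ is holomorphic on the strip $|\operatorname{Im}s|<1/R$, and is bounded by $e^{2R}$ on the part where $|s|\le2$. For (H) this follows from $\|z\|_b<R$. For (U) it follows from
$$\big|\operatorname{erf}(sz_i/\sqrt2)-\operatorname{erf}(z_i\operatorname{Re}s/\sqrt2)\big|\le|z_i\operatorname{Im}s|\,e^{(z_i\operatorname{Im}s)^2/2}.$$

We now sum the Taylor series after a conformal change of variable, as in [3]. The map $\psi(w)=\frac4{\pi R}\operatorname{artanh}w$ takes the unit disc onto the strip. Let $w_1=\tanh(\pi R/4)$ and $w_2=\tanh(\pi R/2)$. Then $\psi(w_1)=1$, $|\psi|\le2$ on $|w|\le w_2$, and
$$w_1/w_2=(1+w_1^2)/2\le1-e^{-2R}/2.$$
The $k$th Taylor coefficient $c_k(z)$ of $w\mapsto G(\psi(w)z)$ is a real polynomial map in $z$ of degree at most $k$. For $P=\sum_{k\le N}c_kw_1^k$, Cauchy's estimates give
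$$|G(z)-P(z)|\le2e^{4R}\exp(-Ne^{-2R}/2).$$
Since $e^R=N^{o(1)}$, this is at most $\delta\sigma$ for small $\sigma$. ∎

### 3.2 Collocation on random tori

A *random $j$-torus* is a family $V=(\xi_i,\xi_i')_{i\le j}$ of independent standard Gaussian vectors, together with the map
$$z_V(\theta)=j^{-1/2}\sum_{i=1}^j(\xi_i\cos\theta_i+\xi_i'\sin\theta_i),\qquad\theta\in\mathbb T^j=(\mathbb R/2\pi\mathbb Z)^j.\tag{3.2}$$
For each fixed $\theta$, the vectors $z_V(\theta),\sqrt j\,\partial_1z_V(\theta),\dots,\sqrt j\,\partial_jz_V(\theta)$ are independent and standard Gaussian.

Draw $M$ independent $m$-tori $V_1,\dots,V_M$. On the $l$th torus, evaluate $G\circ z_{V_l}$ on the equispaced grid with $2N+1$ points in each direction. Let $\widetilde G_l$ be the trigonometric interpolant, of degree at most $N$ in each variable. The number of solves is
$$Q=M(2N+1)^m.\tag{3.3}$$

### 3.3 The Bayesian algorithm

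When the data arrive, define a probability measure $\widetilde\pi^d$ by
$$\widetilde\pi^d(\varphi)=\frac{\sum_l\int_{\mathbb T^m}\varphi(z_{V_l}(\theta))\,\phi_\sigma(d-\widetilde G_l(\theta))\,\mathrm d\theta}{\sum_l\int_{\mathbb T^m}\phi_\sigma(d-\widetilde G_l(\theta))\,\mathrm d\theta}.\tag{3.4}$$
We estimate $\pi^d(\varphi)$ by (3.4), and we sample by drawing a point from $\widetilde\pi^d$. This stage involves only $m$-dimensional integrals and no further solves. The law $\nu^d$ of the sample is the average of $\widetilde\pi^d$ over the tori.

## 4 Convergence study

The number of tori needed depends on how far the density of the data given one torus can exceed its unconditional density. We compare both densities with the reciprocal of a Jacobian.

Throughout this section, $\Lambda=N/\delta\ge2$. The positive constants $C$ and $c$ depend only on $m$ and may change from line to line. For a map $F:\mathbb R^n\to\mathbb R^j$, put $J_F=\det(\nabla F\nabla F^T)^{1/2}$.

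We use three standard facts.

1. *Bézout's inequality.* A system of $k$ polynomial equations in $k$ complex unknowns has at most as many isolated solutions as the product of the degrees.
2. *Hypercontractivity* [19]. Let $X_1,X_2$ be jointly Gaussian vectors whose coordinate pairs are independent, each with correlation $\rho\in[0,1]$. Then
$$\mathbb E[f(X_1)g(X_2)]\le\|f(X_1)\|_{1+\rho}\|g(X_2)\|_{1+\rho}.\tag{4.1}$$
3. If $Y$ has density $q$ and $q'$ is another probability density, then $\mathbb E[q'(Y)/q(Y)]\le1$. Hence
$$\mathbb P\{q'(Y)>q(Y)/\delta\}\le\delta.\tag{4.2}$$

**Lemma 4.1.** *Let $1\le j\le m$, and let $F:\mathbb R^n\to\mathbb R^j$ be a polynomial map of degree at most $N$ with $J_F>0$ everywhere. Let $V$ be a random $j$-torus, let $\Theta$ be independent and uniform on $\mathbb T^j$, and put $Z=z_V(\Theta)$ and $Y=F(Z)$. Let $p_F$ be the density of $Y$, and $p_F(\cdot|V)$ its density given $V$. With probability at least $1-C\delta$,*
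$$\max\{p_F(Y|V),\,p_F(Y)\}\le\Lambda^C/J_F(Z).$$

*Proof.* Let $\mathcal D(\theta)=|\det\nabla_\theta F(z_V(\theta))|$. By the independence noted after (3.2),
$$\mathcal D(\Theta)=j^{-j/2}J_F(Z)|\det\Gamma|,$$
where $\Gamma$ is a standard Gaussian $j\times j$ matrix. Since $|\det\Gamma|$ is a product of chi variables with $1,\dots,j$ degrees of freedom, $\mathbb P\{|\det\Gamma|<\delta^j\}\le j\delta$. Also $\mathcal D(\Theta)>0$ almost surely, so the densities exist.

Bézout's inequality in the variables $\cos\theta_i,\sin\theta_i$ shows that each $y$ has at most $(2N)^j$ regular preimages on the torus. By the area formula,
$$\mathbb P\{p_F(Y|V)\mathcal D(\Theta)>\lambda\mid V\}=\frac1{(2\pi)^j}\int\sum_{\substack{\theta:\,F(z_V(\theta))=y\\ p_F(y|V)\mathcal D(\theta)>\lambda}}\frac{\mathrm dy}{\mathcal D(\theta)}\le\frac{N^j}\lambda.$$
Taking $\lambda=N^j/\delta$ bounds $p_F(Y|V)$. The bound for $p_F(Y)$ follows from (4.2), applied conditionally on $V$. ∎

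The reverse inequality is the main difficulty. We first show that a complex Gaussian perturbation of size $r$ typically increases the logarithm of a polynomial by at most about $rN$. A standard complex Gaussian variable is $(\xi+\mathrm i\xi')/\sqrt2$, with $\xi,\xi'$ independent and standard real Gaussian.

**Lemma 4.2.** *Let $Z$ be standard Gaussian in $\mathbb R^n$. Let $\zeta$ be an independent standard complex Gaussian $n\times(j+1)$ matrix, where $0\le j<m$.*

*(a) If $f(z)$ is a nonzero polynomial of degree at most $2mN$, then $\mathbb E\big|\log|f(Z)|-\lambda\big|\le CN$ for some number $\lambda$.*

*(b) There is $r_0=r_0(m)\in(0,1/2)$ with the following property. If $f(z,\zeta)$ is a nonzero polynomial of degree at most $2mN$ in the entries of $z$ and $\zeta$, without conjugates, and $0<r\le r_0$, then*
$$\mathbb E\sup_{s\in\mathbb C^{j+1},\,|s|\le r}\log^+\frac{|f(Z+\zeta s,\zeta)|}{|f(Z,\zeta)|}\le CNr\log(1/r).$$

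*Proof.* A nonzero trigonometric polynomial $h$ of degree at most $2mN$ is a constant times $e^{-2\mathrm imN\theta}$ times a product of at most $4mN$ factors $e^{\mathrm i\theta}-\alpha$. For complex $w$ with $|w|\le2$,
$$\frac{|e^{\mathrm i(\theta+w)}-\alpha|}{|e^{\mathrm i\theta}-\alpha|}\le1+\frac{C|w|}{\operatorname{dist}(\theta,\arg\alpha)},$$
where the distance is taken on the circle and $\arg0$ is arbitrary. Integration gives
$$\int_0^{2\pi}\log^+\frac{|h(\theta+w)|}{|h(\theta)|}\,\mathrm d\theta\le CN|w|\log(e+1/|w|).$$

Let $\Xi$ be the list of the $K=2j+3$ independent real standard Gaussian vectors that make up $(Z,\zeta)$. Let $\mathcal R(w)$ rotate two of these vectors by the complex angle $w$. Real rotations preserve the law of $\Xi$. Applying the last bound to $h(\theta)=f(\mathcal R(\theta)\Xi)$ therefore gives
$$\mathbb E\log^+\frac{|f(\mathcal R(w)\Xi)|}{|f(\Xi)|}\le CN|w|\log(e+1/|w|)\tag{4.3}$$
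for every nonzero complex polynomial $f$ of degree at most $2mN$. With $w=\pi/2$ and symmetry, we obtain $\mathbb E\big|\log|f(Z)|-\log|f(Z')|\big|\le CN$ for an independent copy $Z'$. Fixing a suitable value of $Z'$ proves (a).

By the inverse function theorem, each $\mathcal R\in SO(K,\mathbb C)$ near the identity is a product of $K(K-1)/2$ plane rotations with complex angles $O(\|\mathcal R-I\|)$. Composition with an invertible linear map preserves the hypotheses on $f$. We may thus apply (4.3) to each factor and add. For small $r$ and $\|\mathcal R-I\|\le Cr$, this gives
$$\mathbb E\log^+\frac{|f(\mathcal R\Xi)|}{|f(\Xi)|}\le CNr\log(1/r).\tag{4.4}$$

On $\mathbb C^K$, use the linear coordinates $z$, $\zeta_i=(\xi_i+\mathrm i\xi_i')/\sqrt2$ and $\zeta_i^*=(\xi_i-\mathrm i\xi_i')/\sqrt2$. The standard quadratic form becomes $z^2+2\sum\zeta_i\zeta_i^*$. It is preserved by
$$z\mapsto z+\zeta s,\qquad\zeta_i\mapsto\zeta_i,\qquad\zeta_i^*\mapsto\zeta_i^*-s_iz-\tfrac12s_i\,\zeta s.$$
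This map lies in $SO(K,\mathbb C)$ and is within $C|s|$ of the identity for small $s$. So for each fixed $|s|\le2r$, (4.4) bounds the expectation of the logarithm in (b). That logarithm is nonnegative and plurisubharmonic in $s$. Its supremum on the ball of radius $r$ is therefore at most $C$ times its mean on the ball of radius $2r$. This proves (b). ∎

Next we follow a complex level curve of the first $j$ components of a map. With constant probability the curve reaches a random hyperplane before the next component has changed much.

**Lemma 4.3.** *Let $F:\mathbb C^{j+1}\to\mathbb C^{j+1}$ be a polynomial map, $j\ge0$, and write $F_{\le j}=(F_1,\dots,F_j)$. Let $B=\det\nabla F$, and let $A$ be the vector of cofactors of the last row of $\nabla F$, with $A=1$ if $j=0$. Suppose that $B(0)\ne0$ and that, for some $r,L>0$,*
$$|A(s)|\le e^L|A(0)|,\qquad|B(s)|\le e^L|B(0)|\qquad(|s|\le r).$$
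*Put $\Delta=2re^{5L}|B(0)|/|A(0)|$. Let $u$ be uniform on the unit sphere of $\mathbb C^{j+1}$, and let $H_u=\{s:u^*s=r/4\}$. With probability at least $\frac15(\frac34)^j$, the system $F_{\le j}(s)=F_{\le j}(0)$ has an isolated solution in $H_u$ at which $|F_{j+1}(s)-F_{j+1}(0)|\le\Delta$.*

*Proof.* Let $\Sigma=\{F_{\le j}=F_{\le j}(0)\}$. Let $\Omega$ be the component containing $0$ of the subset of $\Sigma$ where
$$|A|>e^{-4L}|A(0)|,\qquad|F_{j+1}-F_{j+1}(0)|<\Delta,\qquad|s|<r.\tag{4.5}$$
Since $A\ne0$ there, $\Omega$ is a Riemann surface. It is bounded, so it has a universal covering $\chi:\mathbb D\to\Omega$ by the unit disc, with $\chi(0)=0$.

By Fatou's theorem, $\chi$ has radial limits $\chi^*$ almost everywhere. None lies in $\Omega$, because the lift of a path converging in $\Omega$ converges in $\mathbb D$. Thus at almost every point of the circle one of the three inequalities in (4.5) becomes an equality. Let $\omega_1,\omega_2,\omega_3$ be the normalized arc lengths of the sets where this happens.

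The function $\log(|A\circ\chi|/|A(0)|)$ is bounded and subharmonic, and vanishes at $0$. Hence $0\le-4L\omega_1+L$, so $\omega_1\le1/4$.

The vector $A$ spans the tangent line of $\Omega$, and $\nabla F_{j+1}\cdot A=B$. It follows that
$$|(F_{j+1}\circ\chi)'|=|\chi'|\,\frac{|B\circ\chi|}{|A\circ\chi|}\le\frac{\Delta}{2r}|\chi'|.$$
The bounded function $(\Delta/2r)^2|\chi|^2-|F_{j+1}\circ\chi-F_{j+1}(0)|^2$ is therefore subharmonic. It vanishes at $0$, so $0\le\Delta^2/4-\omega_2\Delta^2$. Thus $\omega_2\le1/4$ and $\omega_3\ge1/2$.

Now put
$$\mathcal N(u)=\frac1{2\pi}\int_0^{2\pi}\log\Big|1-\frac4r\,u^*\chi^*(e^{\mathrm it})\Big|\,\mathrm dt\le\log5.$$
If $H_u$ misses $\overline\Omega$, the integrand is the boundary value of a bounded harmonic function vanishing at $0$, so $\mathcal N(u)=0$. On the other hand, by Jensen's formula, averaging over the phase of $u$ replaces the integrand by $\log^+|4u^*\chi^*/r|$. Hence
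$$\mathbb E\,\mathcal N(u)\ge\omega_3\,\mathbb P\{|u_1|\ge1/2\}\log2\ge\tfrac12(\tfrac34)^j\log2.$$
So $H_u$ meets $\overline\Omega$ with probability at least $\frac15(\frac34)^j$.

Near each point of $\overline\Omega$, the set $\Sigma$ is a smooth curve. An intersection there is isolated unless $H_u$ contains an irreducible component of $\Sigma$. There are finitely many components, and each is contained in $H_u$ with probability zero. ∎

We can now prove the central estimate. We round the next output to a label. A noisy copy of $Z$, together with the preceding outputs, often determines a short list containing that label. Hypercontractivity shows that rare labels cannot be recovered in this way.

**Theorem 4.1.** *Let $P:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most $N$ with $J_P>0$ everywhere. Let $Z$ be standard Gaussian, and let $p_P$ be the density of $P(Z)$. With probability at least $1-C\delta$,*
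$$p_P(P(Z))\,J_P(Z)\ge\exp\big(-C\Lambda^{1-3^{-m}}\log\Lambda\big).\tag{4.6}$$
*The constant does not depend on $n$ or on the coefficients of $P$.*

*Proof.* Write $Y=P(Z)$ and $J_j=J_{P_{\le j}}$, and let $p_j$ be the density of $Y_{\le j}$, with $p_0=J_0=1$. We show by induction that
$$\mathbb P\{p_j(Y_{\le j})J_j(Z)<e^{-I_j}\}\le C\delta,\qquad I_j=C_j\Lambda^{1-3^{-j}}\log\Lambda,\tag{4.7}$$
with constants $C_j\ge1$ depending only on $m$. The case $j=0$ is trivial. Assume (4.7) for some $j<m$, and put
$$r=r_0\Lambda^{-3^{-j-1}},\qquad L=Cr\Lambda\log\Lambda.$$
Define a discrete label $T$, which is a function of $Z$, by
$$k=\Big\lceil\log\frac{2\Lambda e^{5L}J_{j+1}(Z)}{J_j(Z)}\Big\rceil,\qquad T=\big(k,\lfloor e^{-k}Y_{j+1}\rfloor\big).\tag{4.8}$$
Apply Lemma 4.2(a) to $J_j^2$ and $J_{j+1}^2$. It gives a deterministic set $\mathcal K$ of at most $C\Lambda$ integers that contains $k$ with probability at least $1-C\delta$.

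*Step 1: a short list of labels.* Let $\zeta$ be as in Lemma 4.2, and put $F(s)=P_{\le j+1}(Z+\zeta s)$. The function $B$ and the entries of $A$ in Lemma 4.3 have the form $f(Z+\zeta s,\zeta)$, where $f(z,\zeta)$ is, up to sign, a minor of $\nabla P_{\le j+1}(z)\zeta$. These minors are nonzero polynomials of degree at most $mN$. By Lemma 4.2(b) and Markov's inequality, the hypotheses of Lemma 4.3 hold with probability at least $1-C\delta$.

Orthogonalizing the rows of $\nabla P_{\le j+1}(Z)$ shows that
$$\frac{|B(0)|}{|A(0)|}=|g|\,\frac{J_{j+1}(Z)}{J_j(Z)},$$
with $g$ standard complex Gaussian. So $\Delta\le e^k$ with probability at least $1-\delta$. Let $\mathcal G$ be the event that the hypotheses of Lemma 4.3 hold, $\Delta\le e^k$ and $k\in\mathcal K$. It depends only on $(Z,\zeta)$ and has probability at least $1-C\delta$.

Let $U$ be an independent Haar unitary matrix with first column $u$. Write $\zeta U=(\zeta_0',\dots,\zeta_j')$. This matrix is again standard complex Gaussian and independent of $Z$. Put
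$$X=Z+\tfrac r4\zeta_0',\qquad O=(X,\zeta_1',\dots,\zeta_j').$$
The parametrization $s=U(r/4,v_1,\dots,v_j)^T$ of $H_u$ gives $Z+\zeta s=X+\sum v_i\zeta_i'$.

For $y\in\mathbb R^j$, the system $P_{\le j}(X+\sum v_i\zeta_i')=y$ has at most $N^j$ isolated solutions. Let $\mathcal L(y,O)$ consist of all pairs
$$\big(k',\lfloor e^{-k'}\operatorname{Re}x\rfloor+\epsilon\big),\qquad k'\in\mathcal K,\quad\epsilon\in\{-1,0,1\},$$
where $x$ is the value of $P_{j+1}$ at one of these solutions. This list has at most $\Lambda^C$ elements. On $\mathcal G$, Lemma 4.3 shows that $T\in\mathcal L(Y_{\le j},O)$ with probability at least $c$ given $(Z,\zeta)$. Consequently, for every event $\mathcal B$ determined by $Z$,
$$\mathbb P\big(\mathcal B\cap\{T\in\mathcal L(Y_{\le j},O)\}\big)\ge c\,(\mathbb P(\mathcal B)-C\delta).\tag{4.9}$$

*Step 2: rare labels are seldom listed.* Let $a(t|y)=\mathbb P\{T=t\mid Y_{\le j}=y\}$. For $H$ to be chosen, take $\mathcal B=\{a(T|Y_{\le j})<e^{-H}\}$.

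Split the real part of the noise in $X$ into two independent halves:
$$X_1=Z+\tfrac r8\xi_1,\qquad X_2=X_1+\tfrac r8\xi_2=\operatorname{Re}X.$$
The remaining coordinates of $O$ are independent of $(Z,X_1,X_2)$. The correlation $\rho$ of $X_1$ and $X_2$ satisfies $\rho^2=(1+r^2/64)/(1+r^2/32)$, so $1-\rho\ge cr^2$.

Let $q(y|x)$ be the density of $Y_{\le j}$ given $X_1=x$, with $q=1$ if $j=0$. Given $X_1$, the vector $Z$ is Gaussian with covariance $\tau^2I$, where $\tau\ge r/9$. Lemma 4.1, applied conditionally, gives
$$q(Y_{\le j}|X_1)\le\Lambda^C/(\tau^jJ_j(Z))$$
with probability at least $1-C\delta$. Combining this with (4.7), the event
$$\mathcal G_1=\{q(Y_{\le j}|X_1)\le e^{I'}p_j(Y_{\le j})\},\qquad I'=I_j+C\log\Lambda,$$
has probability at least $1-C\delta$.

Fix $y$. Let $f_t$ be the density of the measure $\mathbb P\{X_1\in\cdot\,,\,T=t,\,\mathcal G_1\mid Y_{\le j}=y\}$ with respect to the unconditional law of $X_1$. By Bayes' rule, $0\le f_t\le e^{I'}$. The integral of $f_t$ is at most $a_t=a(t|y)$.

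Let $\ell_t=\mathbb P\{t\in\mathcal L(y,O)\}$ under the unconditional law of $O$. Then $\sum_t\ell_t\le\Lambda^C$. Since $O$ is independent of $Z$ given $X_1$, we can apply (4.1) to $f_t$ and $\mathbb P\{t\in\mathcal L(y,O)\mid X_2\}$. We obtain
$$\mathbb P\{T=t,\ \mathcal G_1,\ t\in\mathcal L(y,O)\mid Y_{\le j}=y\}\le e^{I'}(a_t\ell_t)^{1/(1+\rho)}.$$
By Hölder's inequality, the sum of these bounds over all $t$ with $a_t<e^{-H}$ is at most
$$e^{I'-H(1-\rho)/(1+\rho)}\sum_ta_t^{\rho/(1+\rho)}\ell_t^{1/(1+\rho)}\le\Lambda^Ce^{I'-cr^2H}.$$
For $H=CI_j/r^2$ this is at most $\delta$. The left side of (4.9) is then at most $C\delta$, and hence $\mathbb P(\mathcal B)\le C\delta$.

*Step 3: from labels to densities.* A label $t$ with first entry $k$ confines $Y_{j+1}$ to an interval of length $e^k$. Given $Y_{\le j}=y$, consider the part of this interval where the conditional density of $Y_{j+1}$ is below $\delta e^{-k}a(t|y)$. Its conditional probability is at most $\delta\,a(t|y)$. Summing over $t$ and using Step 2, we have
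$$\frac{p_{j+1}(Y_{\le j+1})}{p_j(Y_{\le j})}\ge\delta e^{-k-H}$$
with probability at least $1-C\delta$. By (4.7) and (4.8), with probability at least $1-C\delta$,
$$-\log\big(p_{j+1}(Y_{\le j+1})J_{j+1}(Z)\big)\le I_j+H+5L+C\log\Lambda\le C\big(I_j/r^2+r\Lambda\log\Lambda\big).$$
With our choice of $r$, both terms are of order $\Lambda^{1-3^{-j-1}}\log\Lambda$. This completes the induction. ∎

The condition $J_P>0$ places no restriction on the forward model, because the observational noise supplies it.

**Theorem 4.2.** *Let $G$ be measurable, let $\sigma>0$, and let $N$ be admissible in the sense of (3.1). There is a constant $C$, depending only on $m$, such that if*
$$M\ge\exp\big(C(N/\delta)^{1-3^{-m}}\log(N/\delta)\big),\tag{4.10}$$
*then every measurable $\varphi(z,d)$ with $|\varphi|\le1$ satisfies*
$$\mathbb E\,\big|\widetilde\pi^d(\varphi(\cdot,d))-\pi^d(\varphi(\cdot,d))\big|\le18\delta.\tag{4.11}$$
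*The expectation is over the tori and over independent data from (2.1). The sampler of Section 3.3 has error at most $9\delta$.*

*Proof.* Let $P$ be as in (3.1). Let $p^P(d)$ be the data density for the model $P$. Let $p^P(d|V)$ be the mean over $\theta$ of $\phi_\sigma(d-P(z_V(\theta)))$.

The polynomial map $P^+(z,e)=P(z)+\sigma e$ has $J_{P^+}\ge\sigma^m$. A random $m$-torus in its domain is a pair $V^+=(V,V')$, and $z_{V'}(\Theta)$ is standard Gaussian and independent of $(V,\Theta)$. Thus $Y=P^+(z_{V^+}(\Theta))$ has density $p^P$, and has conditional density $p^P(\cdot|V)$ given $V$.

Apply (4.2) conditionally on $V^+$, followed by Lemma 4.1 and Theorem 4.1. After replacing $\delta$ by $\delta/C$ in these results, we obtain
$$\mathbb P\{p^P(Y|V)>e^Ip^P(Y)\}\le\delta,\qquad I=C\Lambda^{1-3^{-m}}\log\Lambda.\tag{4.12}$$
Choose the constant in (4.10) so that $M\ge e^I/\delta^2$.

Put $w_\varphi(d)=\int\varphi\,\phi_\sigma(d-G)\,\mathrm d\gamma$. Let $\widetilde w_\varphi(d)$ be the numerator of (3.4) divided by $M(2\pi)^m$. Define $w^P_\varphi$ and $\widetilde w^P_\varphi$ by substituting $P$ for $G$ and $P\circ z_{V_l}$ for $\widetilde G_l$. We use the bound
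$$\int|\phi_\sigma(d-x)-\phi_\sigma(d-x')|\,\mathrm dd\le\min\{2,|x-x'|/\sigma\}.\tag{4.13}$$
Together with (3.1), it gives $\|w_\varphi-w_\varphi^P\|_{L^1}\le3\delta$.

Each node has law $\gamma$. So with probability at least $1-\delta$, we have $|G-P|\le\delta\sigma$ at every node of a given torus. Interpolation reproduces $P\circ z_{V_l}$, and the mean square of an interpolant equals its mean square on the grid. Hence (4.13) gives $\mathbb E\|\widetilde w_\varphi-\widetilde w_\varphi^P\|_{L^1}\le3\delta$.

For the sampling error we truncate, as in [6]. For fixed $d$, the quantity $\widetilde w^P_\varphi(d)$ is an average of $M$ independent variables with mean $w^P_\varphi(d)$. The $l$th is bounded in modulus by $p^P(d|V_l)$. Restricted to the event $p^P(d|V_l)\le e^Ip^P(d)$, it has second moment at most $e^Ip^P(d)^2$. Using (4.12) for the remainder and integrating in $d$,
$$\mathbb E\|\widetilde w^P_\varphi-w^P_\varphi\|_{L^1}\le\sqrt{e^I/M}+2\delta\le3\delta.$$

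Altogether $\mathbb E\|\widetilde w_\varphi-w_\varphi\|_{L^1}\le9\delta$, and the same holds for $\varphi=1$. Now (4.11) follows from
$$p(d)\,|\widetilde\pi^d(\varphi)-\pi^d(\varphi)|\le|\widetilde w_\varphi(d)-w_\varphi(d)|+|\widetilde w_1(d)-w_1(d)|.$$
Finally, both $\nu^d$ and $\pi^d$ have densities with respect to $\gamma$. Taking for $\varphi$ the sign of their difference proves the last assertion. ∎

Since $\eta>0$ in Lemma 3.1 is arbitrary, (3.3) and Theorem 4.2 give the following result.

**Corollary 4.1.** *Fix $m$, an accuracy $\varepsilon>0$, and one of the classes (E), (H), (U). As $\sigma\to0$,*
$$Q(\sigma,\varepsilon)\le\exp\big((\log1/\sigma)^{1-3^{-m}+o(1)}\big)=\sigma^{-o(1)}.$$
*This bound is achieved with nodes that depend on neither the data nor the model. The same nodes give the posterior expectation of any given function bounded by one, with mean error at most $\varepsilon$ over the nodes and the data.*

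## 5 Hard examples

We give two families of models that limit what any method can do. It suffices to take $m=1$, since appending zero components to $G$ adds only independent noise to the data.

Both families depend linearly on a standard Gaussian coefficient vector $g$, so each solve reveals one linear functional of $g$. Fix the internal randomness of an algorithm. By induction on the number of solves, $g$ is Gaussian given the answers, even when the solves are adaptive. Its conditional covariance is the orthogonal projection onto the complement of the functionals revealed.

### 5.1 A linear model

The measure (3.4) is singular with respect to the posterior, and becomes close to it in total variation only after averaging over the tori. A linear model shows that this loss is necessary.

**Proposition 5.1.** *Consider class (H) with $b_i=i^{-\beta}$, $\beta>1$. Suppose that an algorithm receives $d$, makes at most $Q$ adaptive solves, and returns a probability measure $\nu$. Suppose also that $\mathbb E\|\nu-\pi^d\|_{\rm TV}\le1/2$ for every model in the class, with the expectation taken over the data and the internal randomness. Then $Q\ge c\sigma^{-1/\beta}$ for small $\sigma$, where $c=c(\beta)>0$.*

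*Proof.* Let $n=n_z=\lfloor(100\sigma)^{-1/\beta}\rfloor$ and $G_g(z)=\frac12n^{-\beta-1/2}g\cdot z$. When $|g|\le2\sqrt n$, we have $|G_g(z)|\le\|z\|_b$, so $G_g$ belongs to (H). This event has probability $1-o(1)$.

Suppose that $Q+2\le n/2$. Condition on $Z$, $e$ and the internal randomness, so that $d$ counts as one more solve, at $Z$. Let $E$ be the span of the $Q+1$ points used, and put
$$S=\{z:|G_g(z)-d|\le3\sigma,\ \operatorname{dist}(z,E)^2\ge n/4\}.$$
The answers determine $\nu$, $E$ and $d$. Given the answers, $G_g(z)$ is Gaussian with standard deviation at least $n^{-\beta}/4$ whenever $\operatorname{dist}(z,E)^2\ge n/4$. Hence $\mathbb E\,\nu(S)\le10\sigma n^\beta\le0.1$.

Under $\pi^d$, the component of $z$ orthogonal to $E$ and $g$ is standard Gaussian in dimension at least $n/2$. So the second condition in $S$ holds with probability $1-o(1)$. The first holds with average probability $\mathbb P\{|e|\le3\}>0.99$.

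The mean total variation distance is therefore at least $0.89-o(1)$. It exceeds $1/2$ for some $|g|\le2\sqrt n$, a contradiction. ∎

By Pinsker's inequality, the same lower bound applies to approximations with small Kullback–Leibler divergence in either direction.

### 5.2 A polynomial with many plateaus

The second model is nearly constant on each of $\exp(cN^{2/3})$ cells, and a sampler must find a cell whose value matches the data. The cells lie just outside the faces of a polytope like that of Nazarov [18]. In Theorem 5.1 and its proof, $c$ and $C$ are absolute constants.

**Theorem 5.1.** *There is $\varepsilon_0>0$ such that the following holds for all large $N$. There are a dimension $n_z\le CN^2$, an integer $K$ with $cN^{2/3}\le\log K\le N$, and a family of scalar polynomials of degree at most $N$ satisfying*
$$|G(z)|\le e^{2N}(2+4|z|)^N,\qquad z\in\mathbb C^{n_z},\tag{5.1}$$
*such that, at noise level $\sigma=1/K$, every sampler making at most $cK$ solves has error greater than $\varepsilon_0$ on some member of the family.*

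*Proof.* *Step 1: the cells.* Let $h=cN^{1/3}$ with $c$ small. Put $\Psi(x)=\mathbb P\{|Z_1|>x\}$ and
$$K=\big\lfloor1/(2\Psi(h-2/h))\big\rfloor,\qquad W=[h+1/h,\ h+2/h].$$
The usual Gaussian tail estimates give $\log K\sim h^2/2$ and $\mathbb P\{Z_1\in W\}\ge c/K$.

In some dimension $n_z\le Ch^6$ there are unit vectors $u_1,\dots,u_K$ with $|u_i\cdot u_l|\le h^{-2}$ for $i\ne l$. This follows from Hoeffding's inequality for random sign vectors and a union bound. Define the disjoint cells
$$A_i=\{z:u_i\cdot z\in W,\ |u_l\cdot z|\le h\text{ for all }l\ne i\}.$$
Given $u_i\cdot Z=x\in W$, each other $u_l\cdot Z$ is Gaussian with variance at most one and mean of modulus at most $2/h$. The probability that one of them leaves $[-h,h]$ is at most $K\Psi(h-2/h)\le1/2$. Hence $\gamma(\bigcup A_i)\ge c$.

*Step 2: the polynomial.* Let $w(x)=(1+T_{\lceil h\rceil}(x/h))/12$, where $T_k$ is the Chebyshev polynomial. On $[-h,h]$ we have $0\le w\le1/6$. On $W$, the Chebyshev polynomial lies between $\cosh1$ and $\cosh3$, so $0.21\le w\le0.93$. Put
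$$S(x)=\sum_{0.19\ell\le i\le\ell}\binom\ell iw(x)^i(1-w(x))^{\ell-i},\qquad\ell=\lceil C\log K\rceil.$$
By Hoeffding's inequality, $|S|\le K^{-3}$ on $[-h,h]$ and $|S-1|\le K^{-3}$ on $W$. The degree of $S$ is at most $\ell\lceil h\rceil\le Ch^3\le N$. The bound $|T_k(x)|\le(1+2|x|)^k$ gives $|S(x)|\le(2+4|x|)^N$ for complex $x$. Let
$$G_g(z)=\sum_{i=1}^Kg_iS(u_i\cdot z).$$
Our family consists of the $G_g$ with $|g|\le K$, which satisfy (5.1). We average over standard Gaussian $g$, for which $\mathbb P\{|g|>K\}\le1/K$. Write $p_g$ and $\pi_g^d$ for the data density and the posterior.

For $d\in[1,2]$, let $\mathcal T(g,d)$ be the union of the cells $A_i$ with $|g_i-d|\le2\sigma$. For other $d$, let it be empty. Given $Z\in A_i$, the difference $G_g(Z)-g_i$ is centered with variance at most $K^{-5}$, so its modulus is at most $\sigma$ with probability $1-o(1)$. The event $\{1.1\le g_i\le1.9,\ |e|\le1\}$ has a fixed positive probability. Thus
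$$\mathbb E\,\pi_g^d(\mathcal T(g,d))=\mathbb P\{Z\in\mathcal T(g,d)\}\ge c_0\tag{5.2}$$
for an absolute constant $c_0>0$.

*Step 3: the data reveal little about $g$.* We claim that
$$\mathbb E\int_1^2p_g(d)^2\,\mathrm dd\le C.\tag{5.3}$$
Let $(Z',e')$ be an independent copy of $(Z,e)$. Given $Z$ and $Z'$, the pair $(G_g(Z)+\sigma e,\ G_g(Z')+\sigma e')$ is centered Gaussian. The mean of its density at $(d,d)$ equals $\mathbb E\,p_g(d)^2$.

Put $v=\sum_iS(u_i\cdot Z)^2$, and define $v'$ from $Z'$ in the same way. The two variances are $v+\sigma^2$ and $v'+\sigma^2$. Suppose that no index $i$ has both $|u_i\cdot Z|>h$ and $|u_i\cdot Z'|>h$. Then the covariance has modulus at most $K^{-5/2}(\sqrt v+\sqrt{v'})$, so the correlation has modulus at most $2K^{-3/2}\le1/2$. With such a correlation, the density at $(d,d)$ is bounded by an absolute constant for $d\ge1$, whatever the variances.

The remaining case has probability at most $K\Psi(h)^2\le1/K$. There, the integral of the density over all $d$ equals the density at zero of the difference of the two variables. This is at most $1/\sigma=K$, which proves (5.3).

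*Step 4: searching for a fixed value.* Let $\alpha(g,d)$ be the probability that the sampler, given $d$ and the model $G_g$, returns a point of $\mathcal T(g,d)$. Fix the number $d$ and the internal randomness, and let $g$ be standard Gaussian.

Let $\Pi_l$ be the projection onto the span of the first $l$ functionals queried. It is determined by the first $l-1$ answers. Say that $i$ is *exposed at step $l$* if $l$ is the first step with $(\Pi_l)_{ii}>1/2$. Since $\operatorname{tr}\Pi_Q\le Q$, at most $2Q$ indices are ever exposed.

Whether $i$ is exposed at step $l$ is decided by the first $l-1$ answers. If it is, the variance of $g_i$ given those answers is at least $1/2$, so $|g_i-d|\le2\sigma$ has conditional probability at most $3\sigma$. Summing over $i$ and $l$, the probability that some exposed index satisfies this inequality is at most $6Q\sigma$. If the output lies in a cell whose index was never exposed, that coefficient still has variance at least $1/2$ given all answers. Therefore
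$$\mathbb E\,\alpha(g,d)\le3(2Q+1)/K.$$

By (5.3) and the Cauchy–Schwarz inequality, the probability that the sampler lands in $\mathcal T(g,d)$ on genuine data is
$$\mathbb E\int_1^2p_g(d)\alpha(g,d)\,\mathrm dd\le C\sqrt{(Q+1)/K}.$$
For $Q\le cK$ this is at most $c_0/2$. By (5.2), the error averaged over $g$ is at least $c_0/2$. It therefore exceeds $\varepsilon_0=c_0/4$ for some $|g|\le K$. ∎

For a polynomial model of degree at most $N$, the degree $N$ is admissible at every noise level. Theorems 4.2 and 5.1 thus show that, at a small fixed error, scalar polynomial models of degree $N$ cost $\exp(N^{2/3+o(1)})$ solves in the worst case over dimensions and noise levels. Rescaling transfers the lower bound to the analytic classes.

**Corollary 5.1.** *Fix $m$ and $0<\varepsilon\le\varepsilon_0$. Consider class (E), or class (H) with $b_i=i^{-\beta}$, $\beta>1$. There is $c>0$, depending on the class, such that as $\sigma\to0$,*
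$$c\Big(\frac{\log1/\sigma}{\log\log1/\sigma}\Big)^{2/3}\le\log Q(\sigma,\varepsilon)\le(\log1/\sigma)^{1-3^{-m}+o(1)}.$$
*In particular, for $m=1$,*
$$Q(\sigma,\varepsilon)=\exp\big((\log1/\sigma)^{2/3+o(1)}\big).$$

*Proof.* The upper bound is Corollary 4.1. For the lower bound, note that $|z|\le n_z^\beta\|z\|_b$ and that $(1+x)^N\le N^Ne^x$ for $x\ge0$. Since $n_z\le CN^2$, (5.1) implies
$$|G(z)|\le e^{CN\log N}e^{\|z\|_b},$$
with $C$ depending on $\beta$. Taking $\beta=2$ also shows that $\|G\|_{L^2(\gamma)}\le e^{CN\log N}$.

Hence $\lambda G$ belongs to the class whenever $0<\lambda\le e^{-C'N\log N}$, with $C'$ depending on the class. For (E), this uses that the Hermite expansion is exact from degree $N$ onward.

The model $\lambda G$ at noise level $\lambda/K$ poses the same problem as $G$ at noise level $1/K$. Take $N=\lfloor c\log(1/\sigma)/\log\log(1/\sigma)\rfloor$ with $c$ small, and put $\lambda=\sigma K$. Then $\lambda\le\sigma e^N\le e^{-C'N\log N}$, and Theorem 5.1 applies. ∎

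## 6 Conclusions

For the analytic classes (E), (H) and (U), with a fixed number of observations and data generated by the model, offline collocation gives posterior samples and bounded expectations to fixed accuracy from $\sigma^{-o(1)}$ solves in any dimension. The cost is governed by the degree of the gPC expansion and is subexponential in that degree. On class (H) with algebraic weights, constructing the posterior density costs a power of $1/\sigma$, and polylogarithmic sampling at small error is impossible. With one observation, the optimal exponent of $\log1/\sigma$ on that class is $2/3$, and choosing the nodes after seeing the data does not improve it.

These results concern the number of solves at fixed accuracy. The bound (4.10) grows rapidly as $\delta\to0$, and for large $m$ its advantage appears only at extremely small noise. We make no claim about arithmetic cost or about data that are atypical for the model. For $m\ge2$ we have shown only that the exponent lies between $2/3$ and $1-3^{-m}$. The loss comes from the term $I_j/r^2$ in the proof of Theorem 4.1, and we do not know whether it can be removed.
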